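# A Criterion for the Convergence of Partially Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

A partially greedy algorithm in a Hilbert space $\mathscr H$ may select any atom of a dictionary $\mathscr D$ that matches the residual at least as well as the best atom (assumed to exist) of a complete sub-dictionary $\mathscr D^*$. Gribonval showed that it need not converge. We determine which norm bounds on the atoms exclude this failure. If $\mathscr D^*$ is bounded in a normed space $X$ continuously embedded in $\mathscr H$, convergence holds for all $X$-bounded $\mathscr D\supset\mathscr D^*$ if and only if $\sum\psi(n)=\infty$. Here $\psi(n)$ is the worst correlation with $\mathscr D^*$ of a unit vector of $X$-norm at most $n$. When $\mathscr D^*$ is an orthonormal basis, $\psi$ also gives the worst rate of convergence on $X$, up to a constant in the exponent. In particular, atoms bounded in weak $\ell^1$ can always be added to an orthonormal basis, and atoms of bounded Heisenberg product to the multiscale Gabor dictionary. Bounds in $\ell^p$, $p>1$, or on moments of lower order, are not enough.

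*Key Words:* greedy algorithms; redundant dictionary; convergence criterion; cumulative coherence; uncertainty product.

## 1. INTRODUCTION

Let $\mathscr H$ be a separable Hilbert space, real or complex. A dictionary is a set of unit vectors, called atoms, with dense span. Starting from $R_1\in\mathscr H$, a greedy algorithm selects atoms $g_m$ and forms the residuals

$$R_{m+1}=R_m-\langle R_m,g_m\rangle g_m. \tag{1}$$

If $g_m$ always maximizes $|\langle R_m,g\rangle|$, then $R_m\to0$ by a theorem of Jones [6] (see [9] for general dictionaries). Weak greedy algorithms only ask for a prescribed fraction $t_m$ of the supremum. Temlyakov [13] characterized the sequences $t_m$ that guarantee convergence in every dictionary. Novikov [10] recently gave a closed form of this criterion, by proving that a sufficient condition of Livshits and Temlyakov [8] is necessary. Recent rate estimates can be found in [12].

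Motivated by the fast pursuit of [5], Gribonval [4] studied another relaxation, involving two dictionaries $\mathscr D^*\subset\mathscr D$. One finds a best atom $g_m^*\in\mathscr D^*$ and may replace it with any $g_m\in\mathscr D$ such that

$$a_m:=|\langle R_m,g_m\rangle|\geqslant|\langle R_m,g_m^*\rangle|=\|R_m\|_*,\qquad\text{where}\quad \|x\|_*:=\sup_{g\in\mathscr D^*}|\langle x,g\rangle|. \tag{2}$$

He proved that such a *partially greedy algorithm* can fail to converge, even when $\mathscr D^*$ is an orthonormal basis. The additional atoms of his example are read off from the divergent sequence, and nothing is required of them beforehand. In practice, however, atoms are known to be sparse, smooth or well localized. *Which information of this kind guarantees convergence?*

The theory of weak greedy algorithms applies directly when $\sup_{g\in\mathscr D}|\langle x,g\rangle|\leqslant C\|x\|_*$ for all $x$. For an orthonormal basis $\mathscr D^*$, this means that $\mathscr D$ is bounded in $\ell^1$. In general the fractions $t_m$ depend on the run, and we know of no earlier answer to the question.

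We answer it for every $\mathscr D^*$ in which best atoms exist, and every norm $\|\cdot\|_X\geqslant\|\cdot\|$ in which $\mathscr D^*$ is bounded. Put

$$\psi(L)=\psi_X(L):=\inf\{\|x\|_*:\ \|x\|=1,\ \|x\|_X\leqslant L\}. \tag{3}$$

Then boundedness of $\mathscr D$ in $X$ guarantees convergence exactly when $\sum_n\psi(n)=\infty$. If the series converges, divergent runs start from a dense open set of vectors, even if each $g_m$ is required to be arbitrarily close to $g_m^*$. This comes from a geometric characterization of divergence that holds for each individual pair $(\mathscr D^*,\mathscr D)$.

Several ingredients are classical. Comparing $a_n$ with $\sum_{m<n}a_m$ is the idea of Jones [6], and our upper bound on the rate uses the bookkeeping of DeVore and Temlyakov [3]. Turning a vector slowly, so that little energy is lost, underlies the examples of [4, 7, 8]. We add two devices: a comparison of two runs from the same vector, and a way of making the algorithm follow a path with the atoms of a given dictionary.

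Section 2 states the criterion and proves its sufficiency. Section 3 constructs the counter-examples. Section 4 deals with rates, and Section 5 with concrete dictionaries.

## 2. SAFE DICTIONARIES

As in [4], we assume throughout that the supremum defining $\|x\|_*$ is attained for every $x$. A sequence satisfying (1) and (2) is *partially greedy*. It satisfies $\|R_{m+1}\|^2=\|R_m\|^2-a_m^2$, hence $\sum a_m^2\leqslant\|R_1\|^2$. It is a *counter-example* if $\lim\|R_m\|>0$. We call $\mathscr D\supset\mathscr D^*$ *safe* if there is no counter-example with atoms in $\mathscr D$.

*Notations.* The letter $X$ denotes a linear subspace of $\mathscr H$ with a norm $\|\cdot\|_X\geqslant\|\cdot\|$, not necessarily complete. In (3) we set $\inf\emptyset=1$, so that $\psi:(0,\infty)\to[0,1]$ is nonincreasing. Thus $\sum\psi(n)$, $\sum2^k\psi(2^k)$ and $\int_0^\infty\psi$ are finite or infinite together. The letters $c,C$ stand for positive constants that may change from line to line.

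**THEOREM 2.1.** (a) *If $\sum\psi_X(n)=\infty$, every dictionary $\mathscr D\supset\mathscr D^*$ that is bounded in $X$ is safe.*

(b) *If $\sum\psi_X(n)<\infty$, then for every $e\in\mathscr D^*\cap X$ and every $\varepsilon>0$ the dictionary*

$$\mathscr D^*\cup\{g\in X:\ \|g\|=1,\ \|g-e\|_X\leqslant\varepsilon\} \tag{4}$$

*is not safe.*

*Consequently, if $\mathscr D^*$ is bounded in $X$, all $X$-bounded dictionaries containing $\mathscr D^*$ are safe if and only if $\sum\psi_X(n)=\infty$.*

*Proof of* (a). Suppose that $\|g\|_X\leqslant M$ on $\mathscr D$ and that $\{R_m\}$ is a counter-example, with $\lim\|R_m\|=2\lambda>0$. Let $\{R_m'\}$ be a pure greedy sequence in $\mathscr D^*$ with $R_1'=R_1$, and put $a_m'=\|R_m'\|_*$. By the theorem of Jones, $R_m'\to0$. For $\delta>0$ define

$$s(\delta):=\sum_{a_m>\delta}a_m+\sum_{a_m'>\delta}a_m'.$$

Then

$$\int_0^\infty s(\delta)\,d\delta=\sum a_m^2+\sum (a_m')^2\leqslant2\|R_1\|^2. \tag{5}$$

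Let $n$ and $n'$ be the first indices with $a_n\leqslant\delta$ and $a'_{n'}\leqslant\delta$, and let $x=R_n-R'_{n'}$. The initial vector cancels in this difference, so

$$x\in X,\qquad\|x\|_X\leqslant Ms(\delta),\qquad\|x\|_*\leqslant2\delta.$$

As $\delta\to0$, either $n'\to\infty$, or $n'$ is eventually constant and $R'_{n'}=0$. In both cases $\|x\|\geqslant\lambda$ for small $\delta$. Testing (3) with $x/\|x\|$ gives $\psi(Ms(\delta)/\lambda)\leqslant2\delta/\lambda$.

The set $\{L:\psi(L)>2\delta/\lambda\}$ therefore has measure at most $Ms(\delta)/\lambda$ for small $\delta$. By (5), the distribution function of $\psi$ is integrable near $0$. It is nonincreasing and vanishes beyond $1$, so $\int_0^\infty\psi<\infty$, a contradiction. ∎

## 3. COUNTER-EXAMPLES

Fix $\mathscr D\supset\mathscr D^*$. For $x\in\mathscr H$ and $\eta>0$, let

$$\mathscr D(x,\eta):=\{g\in\mathscr D:|\langle x,g\rangle|\leqslant\eta\},$$

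and let $\mathscr C(x,\eta)$ be the closed absolutely convex hull of this set.

**DEFINITION 3.1.** Let $k_0$ be an integer. An *escape path* is a continuous map $F:[k_0,\infty)\to\mathscr H$, of class $C^1$ on each $[k,k+1]$, with $\inf\|F\|>0$ and the following property. There are positive numbers $\ell_k,\eta_k$ with $\eta_k\to0$ and $\sum\ell_k\eta_k<\infty$ such that

$$\|F(t)\|_*\leqslant\eta_k,\qquad F'(t)\in\ell_k\,\mathscr C(F(t),\eta_k),\qquad t\in[k,k+1]. \tag{6}$$

Such a path is bounded, since $|\langle F,F'\rangle|\leqslant\ell_k\eta_k$ on $[k,k+1]$. It is much easier to build than a counter-example: it may use many atoms at once, and it need not satisfy (1) or (2).

We shall also consider *local refinements* of the best atom, that is, atoms of the form

$$g_m=\frac{g_m^*+\zeta_mh_m}{\|g_m^*+\zeta_mh_m\|},\qquad h_m\in\mathscr D,\quad|\zeta_m|\leqslant\tfrac12. \tag{7}$$

They need not belong to $\mathscr D$. If $\|g\|_X\leqslant M$ on $\mathscr D$, they satisfy $\|g_m-g_m^*\|_X\leqslant4M|\zeta_m|$.

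**THEOREM 3.1.** *The following are equivalent:*

(i) *$\mathscr D$ is not safe;*

(ii) *there is an escape path;*

(iii) *every vector of some dense open subset of $\mathscr H$ starts a counter-example with atoms in $\mathscr D$.*

*If they hold, then for each $\varepsilon\in(0,1/2]$, every vector of some dense open set also starts a counter-example whose atoms all have the form* (7), *with $|\zeta_m|\leqslant\varepsilon$ and $\zeta_m\to0$.*

The proof keeps track of the quantity

$$Q(R,x):=\|R-x\|^2-\|x\|^2=\|R\|^2-2\operatorname{Re}\langle R,x\rangle.$$

**LEMMA 3.1.** *Let $\eta>0$, $\|x\|_*\leqslant\eta$ and $K=2$. From any $R$, finitely many partially greedy steps (possibly none) with atoms in $\mathscr D$ lead to a vector $\tilde R$ such that*

$$Q(\tilde R,x)\leqslant Q(R,x),\qquad|\langle\tilde R,h\rangle|\leqslant K\eta\quad\text{for all }h\in\mathscr C(x,\eta). \tag{8}$$

*For $0<\varepsilon\leqslant1/2$, the same holds with $K=3/\varepsilon$ and atoms of the form* (7) *with $|\zeta_m|=\varepsilon$.*

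*Proof.* Suppose that the current residual $R$ satisfies $|\langle R,h\rangle|>K\eta$ for some $h\in\mathscr D(x,\eta)$. A best atom $g^*\in\mathscr D^*$ for $R$ also belongs to $\mathscr D(x,\eta)$. Replacing $h$ by $g^*$ if necessary, we may assume $|\langle R,h\rangle|\geqslant\|R\|_*$.

In the first case we take $g=h$. In the second we take $g=u/\|u\|$, where $u=g^*+\zeta h$ and $\zeta$, of modulus $\varepsilon$, is chosen so that $|\langle R,u\rangle|=\|R\|_*+\varepsilon|\langle R,h\rangle|$. Then

$$\|u\|\leqslant1+\varepsilon,\qquad|\langle x,u\rangle|\leqslant\tfrac32\eta,\qquad|\langle R,u\rangle|\geqslant\max\{(1+\varepsilon)\|R\|_*,\,3\eta\}.$$

In both cases

$$a:=|\langle R,g\rangle|\geqslant\max\{\|R\|_*,\ 2|\langle x,g\rangle|,\ 2\eta\}.$$

The step with $g$ is thus partially greedy. It changes $Q(\cdot,x)$ by at most $-a^2+2a|\langle x,g\rangle|\leqslant0$, and it lowers $\|R\|^2$ by at least $4\eta^2$. After finitely many steps no such $h$ is left, which gives (8). ∎

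*Proof of Theorem* 3.1. Clearly (iii) implies (i). Given a counter-example, put $F(t)=R_k-(t-k)\langle R_k,g_k\rangle g_k$ on $[k,k+1]$. Then

$$\|F(t)\|\geqslant\|R_{k+1}\|,\qquad\|F(t)\|_*\leqslant2a_k,\qquad|\langle F(t),g_k\rangle|\leqslant a_k.$$

So $F$ is an escape path with $\ell_k=a_k$ and $\eta_k=2a_k$, and (i) implies (ii).

Now let $F$ be an escape path. To prove (iii), put $K_j=2$. To prove the last assertion, put $K_j=3/\varepsilon_j$, where $\varepsilon_j\leqslant\varepsilon$ tends to $0$ so slowly that $K_j\eta_j\to0$ and $\sum K_j\ell_j\eta_j<\infty$. In both cases

$$w_k:=3\sum_{j\geqslant k}K_j\ell_j\eta_j\to0.$$

Given $R_1$ and $k$, we run the algorithm along $[k,\infty)$ as follows. Divide each $[j,j+1]$, $j\geqslant k$, into $n=n_j$ equal parts with endpoints $t_i$. At $t_i$, apply Lemma 3.1 to the current residual, with $x=F(t_i)$, $\eta=\eta_j$ and $K=K_j$. Then replace $F(t_i)$ by

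$$F(t_{i+1})=F(t_i)+n^{-1}F'(t_i)+o(1/n),$$

where the error is uniform in $i$. By (6) and (8), this replacement increases $Q$ by at most $2K_j\ell_j\eta_j/n+\|R_1\|\,o(1/n)$. For $n$ large enough, the total increase of $Q$ across $[j,j+1]$ is at most $3K_j\ell_j\eta_j$.

For a scalar $z\neq0$, the path $zF$ is an escape path with parameters $|z|\ell_j$ and $|z|\eta_j$. Apply the construction to it. The residual $R$ reached at any integer time $j\geqslant k$ satisfies

$$Q(R,zF(j))\leqslant Q(R_1,zF(k))+|z|^2w_k. \tag{9}$$

Suppose that

$$\gamma:=|\langle R_1,F(k)\rangle|^2/w_k-\|R_1\|^2>0, \tag{10}$$

and take $z=\langle R_1,F(k)\rangle/w_k$. The right side of (9) equals $-\gamma$, so

$$\|R\|\geqslant\frac{\gamma}{2|z|\sup\|F\|}.$$

Infinitely many steps are made. Otherwise the last residual would satisfy $\|R\|_*\leqslant|z|K_j\eta_j$ for all large $j$, and would be zero. We have therefore built a counter-example. In the local version $\zeta_m\to0$, because each interval uses finitely many steps.

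The set of all $R_1$ satisfying (10) for some $k$ is open. For any $R$ and $\tau>0$, one of the two vectors $R\pm\tau F(k)$ has an inner product with $F(k)$ of modulus at least $\tau\inf\|F\|^2$. This vector satisfies (10) for large $k$, since $F$ is bounded and $w_k\to0$. Hence the set is dense. ∎

Our paths will be made of circular arcs.

**LEMMA 3.2.** *Let $x,y$ be unit vectors with $\langle x,y\rangle\geqslant0$, with $\|x\|_X,\|y\|_X\leqslant L$ and $\|x\|_*,\|y\|_*\leqslant\delta$. For $0\leqslant t\leqslant1$, let $F(t)$ be the normalization of $(1-t)x+ty$. Then*

$$\langle F,F'\rangle=0,\qquad\|F\|_*\leqslant2\delta,\qquad\|F\|_X\leqslant2L,\qquad\|F'\|_X\leqslant6L.$$

*Proof.* The norm $\nu$ of $(1-t)x+ty$ is at least $1/\sqrt2$, so $\|F\|_*\leqslant\sqrt2\delta$ and $\|F\|_X\leqslant\sqrt2L$. The other claims follow from $F'=\nu^{-1}(y-x-\langle y-x,F\rangle F)$ and $\|y-x\|\leqslant\sqrt2$. ∎

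*Proof of Theorem* 2.1(b). Put

$$\delta_k:=\psi(2^k)+4^{-k}, \tag{11}$$

so that $\delta_k$ decreases and $\sum2^k\delta_k<\infty$. For large $k$ there are unit vectors $x_k$ with $\|x_k\|_X\leqslant2^k$ and $\|x_k\|_*\leqslant\delta_k$. After multiplying them by unimodular scalars, we have $\langle x_k,x_{k+1}\rangle\geqslant0$. On $[k,k+1]$, let $F$ be the arc from $x_k$ to $x_{k+1}$. Then $\|F\|_*\leqslant2\delta_k$ and $\|F'\|_X\leqslant12\cdot2^k$.

Choose $\tau\in(0,1/2]$ so small that $(e+v)/\|e+v\|$ belongs to (4) whenever $\|v\|_X\leqslant\tau$. Take

$$v=\frac{\tau F'(t)}{12\cdot2^k},\qquad g_\pm=\frac{e\pm v}{\|e\pm v\|}.$$

Since $v\perp F(t)$ and $e\in\mathscr D^*$, we have $|\langle F(t),g_\pm\rangle|\leqslant4\delta_k$. Hence

$$v=\tfrac12\big(\|e+v\|g_+-\|e-v\|g_-\big)\in\tfrac32\,\mathscr C(F(t),4\delta_k).$$

So $F$ is an escape path for (4), with $\eta_k=4\delta_k$ and $\ell_k=18\cdot2^k/\tau$, and Theorem 3.1 applies. ∎

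## 4. THE SPEED OF CONVERGENCE

Define

$$\Psi(L):=\int_0^L\min\{\psi(u),1/u\}\,du.$$

This function is concave, and $\Psi(1)=1$. By dyadic comparison, it is unbounded exactly when $\sum\psi(n)=\infty$.

**THEOREM 4.1.** (a) *Let $\|g\|_X\leqslant M$ on $\mathscr D$. Every partially greedy sequence with $R_1\in X$ and $\|R_1\|=1$ satisfies*

$$\|R_{m+1}\|\leqslant\exp\left(-\frac{\Psi(\sqrt m)-\Psi(\|R_1\|_X)-1}{2M+2}\right).$$

(b) *Let $\mathscr D^*$ be an infinite orthonormal basis that is bounded in $X$. There are an $X$-bounded dictionary $\mathscr D\supset\mathscr D^*$, a unit vector $R_1\in X$ and a partially greedy sequence such that*

$$\|R_{m+1}\|\geqslant\exp(-C\Psi(\sqrt m)),\qquad m\geqslant1.$$

*Proof.* (a) We may assume $R_{m+1}\neq0$. Put

$$r_j=\|R_j\|,\qquad\theta_j=\frac{a_j}{r_j},\qquad L_j=\frac{\|R_1\|_X+M\sum_{i<j}a_i}{r_j},\qquad E=-2\log r_{m+1}.$$

The $L_j$ are nondecreasing, and $\theta_j\geqslant\psi(L_j)$ by (2) and (3). Since $r_{j+1}^2=r_j^2(1-\theta_j^2)$,

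$$m\,\psi(L_{m+1})^2\leqslant\sum_{j\leqslant m}\theta_j^2\leqslant E. \tag{12}$$

We have $L_{j+1}=(L_j+M\theta_j)r_j/r_{j+1}$. Splitting the integral at $L_j+M\theta_j$ gives

$$\Psi(L_{j+1})-\Psi(L_j)\leqslant M\theta_j^2+\log(r_j/r_{j+1}).$$

Summing and using (12), we get

$$\Psi(\sqrt m)\leqslant\Psi(L_{m+1})+\sqrt m\,\psi(L_{m+1})\leqslant\Psi(L_1)+(M+\tfrac12)E+\sqrt E.$$

The right side is at most $\Psi(L_1)+(M+1)E+1$, which proves (a).

(b) Testing (3) with normalized sums of basis vectors gives $\psi(L)\leqslant C/L$. So the numbers (11) satisfy $2^k\delta_k\leqslant C$. Choose $x_k$ as in the proof of Theorem 2.1(b), delete its coordinate along the first basis vector $e_1$, and normalize again. For large $k$, this gives unit vectors $x_k\perp e_1$ with $\|x_k\|_X\leqslant2^{k+1}$ and $\|x_k\|_*\leqslant2\delta_k$. Join them by arcs as before. On $[k,k+1]$ we have

$$F\perp e_1,\qquad\|F\|_*\leqslant\eta_k:=4\delta_k,\qquad\|F\|_X+\|F'\|_X\leqslant C2^k.$$

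Let $N_k=\lceil2^k/\eta_k\rceil$. Block $k$ consists of the successive pairs of unit vectors

$$F(k+i/N_k),\qquad\sqrt{1-\eta_k^2}\,F(k+i/N_k)+\eta_ke_1,\qquad0\leqslant i<N_k.$$

Let $\{S_m\}$ list the blocks $k\geqslant k_0$ in order, with $k_0$ large. Put $\gamma_m=\langle S_m,S_{m+1}\rangle$ and $\theta_m=(1-\gamma_m^2)^{1/2}$. For $S_m$ in block $k$, the construction and the bound $2^k\eta_k\leqslant C$ give

$$0\leqslant\gamma_m\leqslant\sqrt{1-\eta_k^2},\qquad\|S_m-S_{m+1}\|_X\leqslant C\eta_k.$$

Since $\theta_m\leqslant\|S_m-S_{m+1}\|$, it follows that

$$\|S_m\|_*\leqslant\eta_k\leqslant\theta_m\leqslant C\eta_k\leqslant\tfrac12. \tag{13}$$

As in [4], we recover the residuals from their directions:

$$R_m=\gamma_1\cdots\gamma_{m-1}S_m,\qquad g_m=(S_m-\gamma_mS_{m+1})/\theta_m.$$

Then (1) holds with $a_m=\theta_m\|R_m\|$, and (13) gives (2). Moreover $1-\gamma_m\leqslant\theta_m^2$, so

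$$\|g_m\|_X\leqslant(C\eta_k+C2^k\theta_m^2)/\theta_m\leqslant C.$$

Hence $\mathscr D=\mathscr D^*\cup\{g_m\}$ is bounded in $X$. Finally, for $S_m$ in block $k$,

$$-\log\|R_{m+1}\|\leqslant\sum_{i\leqslant m}\theta_i^2\leqslant C\sum_{j=k_0}^kN_j\eta_j^2\leqslant C\sum_{j=k_0}^k2^j\delta_j\leqslant C\Psi(2^k).$$

If $k>k_0$, then $m\geqslant N_{k-1}\geqslant c4^k$. So $2^k\leqslant C\sqrt m$ in all cases, and concavity gives $\Psi(2^k)\leqslant C\Psi(\sqrt m)$. ∎

## 5. COMMENTS AND CONSEQUENCES

For $X=\mathscr H$ and $L\geqslant1$, $\psi(L)$ is the constant $\inf_{\|x\|=1}\|x\|_*$, which separates exponential from arbitrarily slow convergence of the pure greedy algorithm [1]. By Theorem 2.1, every enlargement of $\mathscr D^*$ is safe exactly when this constant is positive. It vanishes for an infinite orthonormal basis, which recovers the main result of [4].

To test a given $\mathscr D$, we use its span $X_{\mathscr D}$ with the norm $\inf\{\sum|c_j|:x=\sum c_jg_j,\ g_j\in\mathscr D\}$. The dictionary is bounded in this space, and

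$$|\langle y,x\rangle|\leqslant\|x\|_{X_{\mathscr D}}\sup_{g\in\mathscr D}|\langle y,g\rangle|. \tag{14}$$

We begin with sparsity. Let $\mathscr D^*=\mathscr B$ be the canonical basis of $\ell^2$, and put

$$\mu(N):=\sup_{g\in\mathscr D}\ \sup_{\#I=N}\ \sum_{i\in I}|\langle g,e_i\rangle|.$$

This is a version of Tropp's cumulative coherence [14], taken between $\mathscr D$ and $\mathscr B$. We call $\mathscr D$ *symmetric* if it is invariant under permutations of the coordinates and under their multiplication by arbitrary unimodular scalars.

**THEOREM 5.1.** (a) *If $\mathscr D\supset\mathscr B$ is bounded in some $\ell^p$, $1\leqslant p<2$, and $\sum1/(N\mu(N))=\infty$, then $\mathscr D$ is safe.*

(b) *If $\mathscr D\supset\mathscr B$ is symmetric and $\sum1/(N\mu(N))<\infty$, then $\mathscr D$ is not safe.*

*Proof.* Since $\mu$ is nondecreasing, the series converges together with $\sum_k1/\mu(2^{qk})$, for any integer $q\geqslant1$.

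(a) Let $\beta=1/p-1/2$. Separating the $N$ largest coordinates of an atom $g$ from the others gives

$$|\langle x,g\rangle|\leqslant\mu(N)\|x\|_*+CN^{-\beta},\qquad\|x\|=1.$$

Take $X=X_{\mathscr D}$, $\|x\|_X\leqslant2^k$ and $N=2^{qk}$ with $q>1/\beta$. For large $k$, (14) yields $1\leqslant2^k\mu(N)\|x\|_*+1/2$. Thus $2^k\psi(2^k)\geqslant1/(2\mu(2^{qk}))$, and Theorem 2.1(a) applies.

(b) Let $I_k$ be disjoint sets of $2^k$ indices, and let $x_k=2^{-k/2}\mathbf 1_{I_k}$. For $t\in[k,k+1]$ put $N=2^k$, $\theta=\frac\pi2(t-k)$ and

$$F=x_k\cos\theta+x_{k+1}\sin\theta,\qquad V=-x_k\sin\theta+x_{k+1}\cos\theta.$$

Then $F'=\frac\pi2V\perp F$ and $\|F\|_*\leqslant N^{-1/2}$.

Select an atom and $N$ of its coordinates, whose moduli $u_1,\dots,u_N\leqslant1$ have sum $U\geqslant\mu(N)/2$. Put $A_r=u_1+\dots+u_r$ for $0\leqslant r\leqslant N$, and

$$v(A):=N^{-1/2}\big(-Ax_k+(U-A)x_{k+1}/\sqrt2\big).$$

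By symmetry, $\mathscr D$ contains an atom $h$ with the entries $-u_1,\dots,-u_r$ in $I_k$ and $u_{r+1},\dots,u_N$ in $I_{k+1}$. As the coordinates of an atom tend to zero, we can arrange that its other entries in $I_k\cup I_{k+1}$ have total modulus at most $1$. Then

$$|\langle F,h-v(A_r)\rangle|\leqslant N^{-1/2}.$$

This bound is preserved if we change the sign of all unselected entries, or permute the coordinates within $I_k$ and within $I_{k+1}$. The average of the atoms so obtained is $v(A_r)$.

Let $d=\sin\theta+\sqrt2\cos\theta\leqslant\sqrt3$ and $A=U\sin\theta/d$. Then $v(A)=UN^{-1/2}V/d$ is orthogonal to $F$. If $|A_r-A|\leqslant1$, we have $\|v(A_r)-v(A)\|\leqslant2N^{-1/2}$, so all the atoms just averaged lie in $\mathscr D(F,3N^{-1/2})$. Now $A$ lies between two consecutive $A_r$, both within $1$ of it, and $v$ is affine. Hence $v(A)\in\mathscr C(F,3N^{-1/2})$.

Thus (6) holds with $\eta_k=3N^{-1/2}$ and $\ell_k=\pi\sqrt{3N}/\mu(N)$. Since $\ell_k\eta_k=C/\mu(2^k)$, $F$ is an escape path, and Theorem 3.1 applies. ∎

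If $\mathscr D$ is bounded in weak $\ell^1$, meaning that the $n$th largest coordinate of each atom has modulus at most $C/n$, then $\mu(N)=\mathcal O(\log N)$ and $\mathscr D$ is safe. Little more can be allowed. For $b\geqslant0$, consider the smallest symmetric dictionary containing $\mathscr B$ and the normalization of

$$\{n^{-1}(\log\log(n+15))^b\}_{n\geqslant1}.$$

It is bounded in every $\ell^p$, $p>1$, and $\mu(N)$ is of order $\log N(\log\log N)^b$. It is therefore safe if and only if $b\leqslant1$.

We turn to smoothness, where the order of the coordinates matters. Let $T_N$ delete the first $N$ coordinates.

**PROPOSITION 5.1.** *Let $\omega_N>0$ decrease to zero. All dictionaries $\mathscr D\supset\mathscr B$ with*

$$M:=\sup_{g\in\mathscr D\setminus\mathscr B}\ \sup_{N\geqslant1}\|T_Ng\|/\omega_N<\infty$$

*are safe if and only if $\sum N^{-3/2}/\omega_N=\infty$.*

*Proof.* The series converges together with $\sum2^{-k}/\omega_{4^k}$. Suppose that it diverges, and let $X=X_{\mathscr D}$. For a unit vector $x\in X$ with $\|x\|_*\leqslant2^{-k-1}$, (14) gives

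$$\tfrac34\leqslant\langle T_{4^k}x,x\rangle\leqslant\|x\|_X\max\{2^{-k-1},M\omega_{4^k}\}.$$

So $\psi(L)\geqslant2^{-k-1}$ for $L<c\min\{2^k,1/\omega_{4^k}\}$. Hence $\int\psi\geqslant c\sum\min\{1,2^{-k}/\omega_{4^k}\}=\infty$, and $\mathscr D$ is safe.

If the series converges, let $X$ be defined by the norm $\|x\|+\sup_N\|T_Nx\|/\omega_N$. The normalized sum of the first $4^k$ basis vectors shows that $\psi(1+1/\omega_{4^k})\leqslant2^{-k}$. Hence $\int\psi\leqslant\sum_{k\geqslant1}2^{-k}(1+1/\omega_{4^k})<\infty$, and Theorem 2.1(b) applies with $e=e_1$. ∎

For instance, atoms bounded in the Sobolev space $H^s(\mathbb T)$ can always be added to the trigonometric basis if and only if $s\geqslant1/2$. The proposition also allows $\omega_N$ of order $N^{-1/2}\log N$, for which $\mu(N)$ can be of order $\log^2N$. So symmetry cannot be omitted from Theorem 5.1(b).

For images, bounded variation is enough.

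**PROPOSITION 5.2.** *Let $\mathscr D^*$ be the Haar wavelet basis of $L^2([0,1]^2)$. Every $\mathscr D\supset\mathscr D^*$ whose atoms have uniformly bounded total variation is safe. If also $R_1\in BV$, then $\|R_m\|=\mathcal O(m^{-c})$, where $c>0$ depends only on that bound.*

*Proof.* Let $\|x\|_X=\|x\|+|x|_{BV}$. The Haar basis is bounded in $X$. Cohen, DeVore, Petrushev and Xu [2] proved that the $n$th largest Haar coefficient of $x$ has modulus at most $C\|x\|_X/n$. This yields the known inequality

$$\|x\|^2\leqslant\sum_n\min\{\|x\|_*,\,C\|x\|_X/n\}^2\leqslant C\|x\|_*\|x\|_X.$$

So $\psi(L)\geqslant c/L$ for $L\geqslant1$, and Theorems 2.1(a) and 4.1(a) apply. ∎

Finally, let $\mathscr D^*$ be the multiscale Gabor dictionary used in [4, 5]. It consists of the following functions in the complex space $L^2(\mathbb R)$:

$$s^{-1/2}\varphi((t-u)/s)\,e^{2\pi i\xi t},\qquad s>0,\quad u,\xi\in\mathbb R,\qquad\varphi(t)=2^{1/4}e^{-\pi t^2}.$$

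They depend continuously on $(\log s,u,\xi)$ and tend weakly to zero at infinity, so best atoms exist. For a unit vector $g$ and $\alpha>0$, put

$$\sigma_\alpha(g)=\inf_u\Big(\int|t-u|^{2\alpha}|g(t)|^2dt\Big)^{1/(2\alpha)},\qquad\Delta_\alpha(g)=\sigma_\alpha(g)\,\sigma_\alpha(\hat g).$$

Thus $\Delta_1$ is the Heisenberg uncertainty product.

**PROPOSITION 5.3.** *All dictionaries $\mathscr D$ containing the multiscale Gabor dictionary and satisfying $\sup_{\mathscr D}\Delta_\alpha<\infty$ are safe if and only if $\alpha\geqslant1$.*

*Proof.* Since $\Delta_\alpha$ is nondecreasing in $\alpha$, it is enough to prove safety for $\alpha=1$. We claim that there is $B$ such that

$$|\langle x,g\rangle|\leqslant B\|x\|_*\sqrt{\pi\log(1+r^2)}+B/r,\qquad g\in\mathscr D,\quad\|x\|=1,\quad r>0. \tag{15}$$

Translations, modulations and dilations preserve $\|\cdot\|_*$. We may therefore assume $\|tg\|=\|\xi\hat g\|=\Delta_1(g)^{1/2}$.

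The transform $Wg(u,\xi)=\langle g,\varphi(\cdot-u)e^{2\pi i\xi\cdot}\rangle$ is an isometry into $L^2(\mathbb R^2)$. The marginals of $|Wg|^2$ are $|g|^2*\varphi^2$ and $|\hat g|^2*\varphi^2$. Hence $\int(1+|z|^2)|Wg(z)|^2dz\leqslant B^2$, with $B$ independent of $g$. Split $\langle Wx,Wg\rangle$ at $|z|=r$. Using $|Wx|\leqslant\|x\|_*$ on the disc, and the Cauchy–Schwarz inequality on both parts, we obtain (15).

Take $X=X_{\mathscr D}$ and $r=2BL$. By (14) and (15), $\psi(L)\geqslant c/(L\sqrt{\log L})$ for large $L$. So $\mathscr D$ is safe.

Now let $\alpha<1$, and define $X$ by the norm $\|x\|+\||t|^\alpha x\|+\||\xi|^\alpha\hat x\|$. Let $\epsilon_j=\pm1$, $j\geqslant0$, be the Rudin–Shapiro signs [11]. On each dyadic block of $2^n$ integers they are, up to a common sign, the coefficients of one of two polynomials whose squared moduli add up to $2^{n+1}$ on the unit circle. Any interval $I$ of nonnegative integers splits into dyadic blocks, at most two of each length. Therefore

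$$\Big|\sum_{j\in I}\epsilon_je^{-2\pi ij\xi}\Big|\leqslant C(\#I)^{1/2}. \tag{16}$$

Fix a smooth unit vector $\chi$ supported in $[0,1]$, and put

$$y_N(t)=N^{-1/2}\sum_{0\leqslant j<N}\epsilon_j\chi(t-j).$$

For every bounded interval $J\subset\mathbb R$,

$$\Big|\int_Jy_N(t)e^{-2\pi i\xi t}dt\Big|\leqslant CN^{-1/2}|J|^{1/2}.$$

Indeed, (16) controls the cells $[j,j+1]$ contained in $J$, and the Cauchy–Schwarz inequality controls the at most two incomplete cells. Since $\varphi=\int_0^\infty\mathbf 1_{[-r,r]}|\varphi'(r)|\,dr$, it follows that

$$\|y_N\|_*\leqslant CN^{-1/2}\int_0^\infty\sqrt{2r}\,|\varphi'(r)|\,dr\leqslant CN^{-1/2}.$$

The unit vector $x_N(t)=N^{1/4}y_N(\sqrt N\,t)$ has $\|x_N\|_*=\|y_N\|_*$. It is supported in $[0,\sqrt N]$ and satisfies $\|x_N'\|\leqslant C\sqrt N$, so $\|x_N\|_X\leqslant CN^{\alpha/2}$ by Hölder's inequality. Thus $\psi(L)=\mathcal O(L^{-1/\alpha})$, which is summable. By Theorem 2.1(b), the dictionary (4) with $e=\varphi$ is not safe, although $\Delta_\alpha$ is bounded on it. ∎

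## 6. CONCLUSION

When $\mathscr D^*$ is bounded in $X$, the series $\sum\psi_X(n)$ decides whether a bound in $X$ on the atoms excludes the phenomenon found in [4]. If it does not, keeping the refined atom close to the best atom of $\mathscr D^*$ is no remedy.

The series criterion is exact for classes of dictionaries. For an individual dictionary it is a sufficient condition, and the exact condition is the absence of escape paths. We have reduced the latter to a series for symmetric dictionaries bounded in some $\ell^p$, $p<2$.

Our convergence results hold for every rule of selection that satisfies (2). The counter-examples use the freedom left by (2), and do not imply that a particular rule, such as that of [5], diverges.
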